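# When does lying lead to consensus? From microscopic to large-population thresholds under bounded confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bounded confidence model of Glendinning, Gomes and Wolfram, in which one of $N$ agents lies to bring the others to a goal opinion, using instantaneous controls with time-step $\Delta t<1$. Those authors guarantee consensus when the cost of lying $\nu$ is below an explicit bound, and ask for a critical value of $\nu$. We raise their bound to the best one that depends on the initial opinions only through their largest distance from the goal, and give a convergence rate. We then show that a critical value need not exist: on a wide enough opinion interval, any finite pattern of success and failure within an explicit range of $N\nu$ is realised by some population. For large populations drawn from a non-atomic distribution, the largest initial distance can be replaced by its long-time limit under the uncontrolled dynamics. This threshold is asymptotically exact when those dynamics form isolated clusters in finite time. Finally, on a set of non-atomic distributions that is open and dense in a Wasserstein-type metric, the asymptotic critical value is an explicit function of the initial mean.

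## 1 Introduction

In the Hegselmann-Krause model [1], agents compromise only with those whose opinions lie within a radius $R$ of their own, so a population often breaks into clusters. Consensus control asks what intervention will bring every agent to a chosen opinion. Interventions that have been studied include direct forcing [2], strategic agents [3] and changes to the social network [4]; see [5] for a review.

Glendinning, Gomes and Wolfram [6] place the control inside the population. A liar with goal opinion $x_d$ shows a separate apparent opinion to each agent, and pays for each lie with weight $\nu$. Their Proposition 5.1 guarantees consensus at $x_d$ for $\nu<\tilde\nu$, where $\tilde\nu$ is the largest cost at which the furthest agent is initially worth lying to. They propose $\tilde\nu$ as a lower bound for a critical value $\nu_{\rm crit}$ separating success from failure. To our knowledge, no better guarantee has appeared.

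Here we improve this guarantee and address the existence and value of $\nu_{\rm crit}$, assuming throughout that $0<\Delta t<1$. For every $N$, we obtain a bound at least as large as $\tilde\nu$, which is optimal given the largest initial distance from $x_d$ (Proposition 3.2). If the opinion interval extends $5R$ beyond $x_d$, we construct populations for which success and failure alternate arbitrarily often as $\nu$ increases (Proposition 3.4).

A threshold can nevertheless emerge as $N\to\infty$. For opinions drawn from a non-atomic distribution, consensus is guaranteed asymptotically up to
$$\nu=\frac{\Delta t}{N}\,\frac{RL}{(L-R)^2},$$
where $L$ is the long-time largest distance from $x_d$ without a liar, and the second factor is read as $\infty$ if $L\le R$. This value is asymptotically exact if the uncontrolled dynamics form isolated clusters in finite time (Proposition 4.2). For an open and dense set of non-atomic distributions, it is asymptotically exact with $L$ equal to the distance from $x_d$ to the initial *mean*, however small $R$ is (Proposition 5.1).

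Section 2 recalls the model and earlier work. Section 3 treats finite populations and Section 4 the large-population limit. Section 5 proves the result for generic distributions, and Section 6 discusses what remains open.

## 2 Consensus control under bounded confidence

We follow [6, Section 5.1]. Agent 1 is the liar, and the truth-tellers $i=2,\dots,N$ hold opinions in a compact interval $\mathcal I$. We translate opinions so that $x_d=0\in\mathcal I$, and write $h=\Delta t/N$. Two agents *see* each other if their opinions differ by at most $R$. With $\chi$ the indicator function, the dynamics are
$$z_i^n=x_i^n+h\sum_{j=2}^N\chi(|x_j^n-x_i^n|\le R)(x_j^n-x_i^n),\qquad x_i^{n+1}=z_i^n+h\,\chi(|y_i^n-x_i^n|\le R)(y_i^n-x_i^n).\tag{1}$$
To define the lie $y_i^n$ we drop the indices. Let $\tilde y$ solve $\tilde y=-\frac h\nu\big(z+h(\tilde y-x)\big)$, and let $\hat y$ be its projection onto $[x-R,x+R]$. The liar takes $y=\hat y$ if
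$$\big(z+h(\hat y-x)\big)^2+2\nu\hat y^2<z^2,\tag{2}$$
and otherwise tells the truth, $y=0$. Projecting $\hat y$ onto $\mathcal I$ as well would not affect our arguments.

Let $D^n=\max_i|x_i^n|$. By *consensus* we mean that $D^n\to0$. If $D^0>R$ and agent $K$ is initially the furthest from the goal, then Proposition 5.1 of [6] gives consensus for
$$\nu<\tilde\nu=hR\,\frac{|z_K^0|-hR/2}{(D^0-R)^2}.\tag{3}$$
For given initial opinions we define
$$\nu^-=\inf\{\nu>0:\text{consensus fails}\},\qquad \nu^+=\sup\{\nu>0:\text{consensus holds}\}.$$
Then $\nu^-\le\nu^+\le\infty$, and a critical value exists precisely when $\nu^-=\nu^+$.

The uncontrolled model was analysed in continuous time by Blondel, Hendrickx and Tsitsiklis [7], and for measures by Canuto, Fagnani and Tilli [8]. From these works we take the use of monotone partial sums, the decay of the variance, and finite-time approximation by a continuum of agents. Theorem 3 of [7] shows that a light agent at the mean of two clusters merges them if it sees both, and we use this mechanism twice. For the normalised model, Wedin and Hegarty [9] exploit the repelling point at distance $R$ from a narrow cluster to prevent consensus. In Section 5 we hold agents at such a point to produce consensus. Non-monotone effects of stronger influence were observed in simulations with radicals and charismatic leaders [10].

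## 3 Microscopic model

### 3.1 The reach of the liar

For $r>R$, define
$$q(r)=\frac{hR}{2}+\frac{\nu(r-R)^2}{hR},\qquad \nu_*(r)=hR\,\frac{r-hR/2}{(r-R)^2},\qquad \kappa_*(r)=\frac{Rr}{(r-R)^2}.\tag{4}$$
We set $q(R)=hR/2$, and $\nu_*(r)=\kappa_*(r)=\infty$ for $r\le R$. Note that $\nu_*(r)/h\to\kappa_*(r)$ as $N\to\infty$. On $(R,\infty)$, the function $\nu_*$ decreases strictly from $\infty$ to $0$. We call the solution $r_\nu$ of $\nu_*(r_\nu)=\nu$ the *reach* of the liar. For $r\ge R$,
$$q(r)<r\iff\nu<\nu_*(r)\iff r<r_\nu.\tag{5}$$

**Lemma 3.1.** *Consider an agent with opinion $x$, uncontrolled update $z$ and new opinion $x^+$.*

*(a) If $|x|\le R$, then $x^+$ lies between $0$ and $z-hx$.*

*(b) If $|x|>R$, then $z$ and $x^+$ have the sign of $x$. If $|z|>q(|x|)$, then $|x^+|=|z|-hR$ and we say that the agent is pushed. Otherwise $x^+=z$.*

*In both cases, $x^+$ lies in the convex hull of $0$ and the opinions that the agent sees.*

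**Proof:** Since $h(N-1)<1$, the quantity $\zeta=z-hx$ is a combination of the opinions seen by the agent, including its own, with positive coefficients that sum to $1-h$. We have $\tilde y=-h\zeta/(\nu+h^2)$, and a lie $y\in[x-R,x+R]$ gives $x^+=\zeta+hy$.

If $|x|\le R$, this interval contains $0$. Hence $y$ lies between $0$ and $\tilde y$ whether or not (2) holds, which gives (a).

If $x>R$, every opinion seen is positive. Then $\zeta>0$ and $\tilde y<0$, so $\hat y=x-R$, and $z-hR>\zeta>0$. Condition (2) reads $2\nu(x-R)^2<2hRz-h^2R^2$, that is, $z>q(x)$. The case $x<-R$ is symmetric. ∎

### 3.2 A criterion for consensus

The test in Lemma 3.1(b) depends on $z$, so an agent within reach need not be pushed. However, the liar skips such an agent only when its neighbours are already moving it toward the goal.

**Proposition 3.2.** *Let $N\ge2$ and $\nu>0$.*

*(a) Every opinion converges, either to $0$ or to a limit of modulus at least $r_\nu$.*

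*(b) Consensus holds if and only if $\nu<\nu_*(D^n)$ for some $n\ge0$.*

*(c) Suppose that $D^0>R$ and $\nu<\nu_*(D^0)$. Let*
$$\gamma=\min\Big\{hR,\ \big(D^0-\tfrac{hR}{2}\big)\Big(1-\frac{\nu}{\nu_*(D^0)}\Big)\Big\},\qquad n_*=\Big\lceil\frac{D^0-R}{\gamma}\Big\rceil.$$
*Then $D^n\le R(1-h)^{n-n_*}$ for all $n\ge n_*$.*

**Proof:** By Lemma 3.1, $D^{n+1}\le(1-h)D^n$ when $D^n\le R$. When $D^n>R$, the same lemma and the monotonicity of $q$ give
$$D^{n+1}\le\max\{D^n-hR,\ q(D^n)\}.$$
The function $r-q(r)$ is concave. At $r=R$ it equals $R-hR/2\ge hR$, and at $r=D^0$ it equals the second term in $\gamma$. Under the hypotheses of (c), $D^n$ therefore falls by at least $\gamma$ per step while it exceeds $R$. This proves (c). Restarting at step $n$ gives sufficiency in (b), and necessity is immediate.

For (a), write $z^n=S^nx^n$. The matrix $S^n$ is the identity minus $h$ times a graph Laplacian on $N-1$ vertices. It is thus symmetric and doubly stochastic, with eigenvalues in $(0,1]$. Let $u_i^n=|x_i^n|$ and $e^n=S^nu^n-u^{n+1}$. By Lemma 3.1,
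$$e_i^n\ge0\ \text{ always},\qquad e_i^n\ge hu_i^n\ \text{ if }u_i^n\le R,\qquad e_i^n\ge hR\ \text{ if $i$ is pushed}.\tag{6}$$
Summing the entries gives $\sum_n\sum_ie_i^n\le\sum_iu_i^0$, so $e^n\to0$. The bound on the eigenvalues gives
$$\|u^n-S^nu^n\|_2^2\le\|u^n\|_2^2-\|S^nu^n\|_2^2\le\|u^n\|_2^2-\|u^{n+1}\|_2^2,$$
so $u^{n+1}-u^n\to0$. For each $k$, the sum of the $k$ largest entries of $u^n$ is non-increasing, so the sorted vector converges. Each $u_i^n$ therefore approaches a finite set with vanishing increments, and has a limit $\ell$.

If $\ell>0$, then (6) shows that for all large $n$ we have $u_i^n>R$ and agent $i$ is not pushed. Its sign is then constant and $u_i^{n+1}\le q(u_i^n)$. Hence $\ell\ge R$ and $\ell\le q(\ell)$, so $\ell\ge r_\nu$ by (5). ∎

**Remark 3.1.** Let $D^0>R$. Since $|z_K^0|\le D^0$, we have $\tilde\nu\le\nu_*(D^0)\le\nu^-$. The first inequality is strict whenever agent $K$ sees an opinion different from its own.

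The new bound is optimal given $D^0$, because a population unanimous at $D^0$ never moves when $\nu\ge\nu_*(D^0)$. For $\nu\le(1-2h)\nu_*(D^0)$ we have $\gamma=hR$, and then $n_*$ is also optimal given $D^0$. Indeed, no choice of lies moves the mean by more than $hR$ per step.

We will also need a condition for failure.

**Lemma 3.3.** *Let $R<r_1\le r_2\le q(r_1)$. Suppose that at some step at least one agent lies in $[r_1,r_2]$, and all remaining agents lie strictly below $r_1-R$. Then consensus fails.*

**Proof:** The upper agents see only each other and satisfy $r_1\le z\le r_2\le q(x)$. They are not pushed and remain in $[r_1,r_2]$. By Lemma 3.1, the others remain below $r_1-R$. The hypothesis therefore holds at every later step. ∎

### 3.3 Absence of a critical regularisation

Above $\nu_*(D^0)$, cheaper lies need not help the liar. We write $\kappa=\nu/h$.

**Proposition 3.4.** *Suppose that $[0,5R]\subset\mathcal I$. Let $E$ and $F$ be disjoint non-empty compact subsets of $\mathcal J=\big(\frac{6-\Delta t}{8},\frac34\big)$. For every sufficiently large odd $N$, there are initial opinions for which consensus holds for all $\kappa\in E$ and fails for all $\kappa\in F$.*

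We use two large groups about $2R$ apart. A few agents, the *counters*, record the value of $\kappa$ at the first step. Their effect decides whether one of several small groups near the midpoint, the *probes*, comes to see both large groups.

**Proof:** Rescale opinions so that $R=1$, which leaves $\nu$ unchanged, and let $\lambda=1-\Delta t/2>1/2$. Constants in $O(\cdot)$ are independent of $N$ and of $\kappa\in E\cup F$. Agents with equal opinions remain equal.

*The population.* All but a bounded number of truth-tellers belong to two groups of equal size, with opinions $A^0=2+O(h)$ and $B^0=4+O(h)$ to be chosen below. An agent at a fixed $x\in(2,3)\cup(3,4)$ sees only the nearer of these groups, and its distance to that group is multiplied by $\lambda$, up to $O(h)$. By Lemma 3.1, it is pushed at step $0$ exactly when $\kappa<\theta(x)+O(h)$, where
$$\theta(x)=\frac{\lambda x+\Delta t}{(x-1)^2}\quad(2<x<3),\qquad\theta(x)=\frac{\lambda x+2\Delta t}{(x-1)^2}\quad(3<x<4).$$
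This function decreases strictly on each interval, with
$$\theta(5/2)>1,\qquad\theta(3^-)=\frac{6-\Delta t}{8},\qquad\theta(3^+)>\frac34,\qquad\theta(7/2)<\frac35.$$

Choose $\kappa_1>\dots>\kappa_m$ in $\mathcal J\setminus(E\cup F)$ that cut $\mathcal J$ into intervals, none of which meets both $E$ and $F$. Let $\mathcal J_j$, for $0\le j\le m$, be the interval lying below exactly $j$ cuts. For each $l$ there are $s_l,s_l'\in(0,1/2)$ with $\theta(3+s_l)=\theta(3-s_l')=\kappa_l$. Fix an integer $Q\ge8+8/\Delta t$ and place $Q$ counters at each of
$$2+s_l',\qquad3-s_l',\qquad3+s_l,\qquad4-s_l\qquad(l=1,\dots,m).$$
For $\kappa\in\mathcal J_j\cap(E\cup F)$ and large $N$, exactly $jQ$ upper counters and $(j+m)Q$ lower counters are pushed at step $0$. At steps $n\le2$, up to $O(h)$, the offsets of all counters from $3$ sum to zero. To the same accuracy, the distances from either large group to the counters it sees sum to $mQ\lambda^n$.

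Fix an even $M\ge4$ with $\max E<\kappa_*(3+2/M)$, and set $\delta=Qh^2$. For each $i$ such that $\mathcal J_i$ meets $E$, place a group of $M$ probes at $3+i\delta$. The number of counters and probes is even, as is required for odd $N$.

*The first two steps.* Assume for now that the probes see neither large group at steps $0$ and $1$. At these steps, the probes and the group at $A$ are pushed, while the group at $B$ is not, because $4/9<\kappa<3/4$. The probes see every counter. Increasing $j$ by one therefore lowers $A^2$ and $B^2$ by exactly $\delta$, and lowers every probe at step $2$ by exactly $2\delta$.

Let $c$ be the position at step $2$, for $j=0$, of a weightless probe started at $3$. With the interactions just prescribed, the map $(A^0,B^0)\mapsto(A^2-c,B^2-c)$ is affine. Its coefficients differ by $O(h)$ from those of $(A^0-3,B^0-3)$. We can thus choose $A^0=2+O(h)$ and $B^0=4+O(h)$ so that, for every $j$,
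$$[B^2-1,\ A^2+1]=\Big[c-j\delta-\frac\delta2,\ c-j\delta+\frac\delta2\Big].\tag{7}$$
Probe group $i$ is at $c+i\delta-2j\delta+O(h^3)$ at step $2$. It sees both large groups if $i=j$, and exactly one of them otherwise.

We now check the assumption. At steps $n=0,1$, up to $O(h^2)$, the probes move by $-h$, the group at $A$ by $h(mQ\lambda^n-1)$, and the group at $B$ by $-hmQ\lambda^n$. The distance from a probe to either large group thus falls by at least $h$ at each of these steps. By (7) it is $1+O(h^2)$ at step $2$, so it exceeds $1$ at steps $0$ and $1$.

*Failure for $\kappa\in F$.* There is no probe group $j$. From step $2$, every counter and probe approaches a single large group by the factor $\lambda$, up to $O(h)$ per step. After a fixed number of steps, for large $N$, every agent is within $1/10$ of $2$ or $4$. Lemma 3.3 applies with $r_1=3.9$ and $r_2=4.1$, since $\kappa>5/8$.

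*Consensus for $\kappa\in E$.* Let $p^n$ be the opinion of probe group $j$ and $g^n$ the mean opinion. Set $\omega^n=\max_i|x_i^n-g^n|$ and $\eta=2h/\Delta t$. While all opinions exceed $1$, the liar lowers each by $0$ or $h$, and so changes each $x_i-g$ by at most $h$.

At step $2$, group $j$ sees everyone, $|p^2-g^2|=O(h^2)$ and $\omega^2=1+O(h^2)$. The counters then pull each large group inward by at least $hQ/4\ge2h+\eta$. The distances of the other agents from the mean stay below a constant less than $1$. Hence, at $n=3$,
$$|p^n-g^n|\le\eta,\qquad\omega^n\le1-\eta.\tag{8}$$
Suppose that (8) holds and all opinions exceed $1$. Then group $j$ sees everyone, so
$$|p^{n+1}-g^{n+1}|\le\big(1-h(N-1)\big)\eta+h\le\eta,\qquad\omega^{n+1}\le(1-hM)\,\omega^n+hM\Big(\eta+\frac1M\Big).$$
Thus (8) persists. If some opinion ever falls to $1$ or below, then $D^n\le3$ at the first such step. Otherwise $\limsup\omega^n\le\eta+1/M$ and $g^n\le3+O(h)$. In both cases $D^n<3+2/M$ at some step, and Proposition 3.2(b) gives consensus for large $N$. ∎

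## 4 Large-population limit

### 4.1 Uncontrolled dynamics

The liar moves an opinion by at most $R\Delta t/N$ per step, so a large population at first evolves almost freely. For a probability measure $\mu$ on $\mathcal I$, set
$$T_\mu(x)=x+\Delta t\int_{|y-x|\le R}(y-x)\,d\mu(y).$$
Let $\mu^0=\mu$, and let $\mu^{n+1}$ be the image of $\mu^n$ under $T_{\mu^n}$. The position at step $n$ of an agent starting at $x$ is $X_\mu^n(x)=T_{\mu^{n-1}}\circ\dots\circ T_{\mu^0}(x)$.

For fixed $y$, the map that sends $[y-R,y+R]$ to $y$ and fixes all other points is non-decreasing. The map $T_\mu$ is $1-\Delta t$ times the identity plus $\Delta t$ times an average of such maps, so it is strictly increasing. A set of agents that sees nobody else stays in its convex hull and, by symmetry, keeps its mean. In particular, the limit
$$L(\mu)=\lim_{n\to\infty}\max\{|x|:x\in\operatorname{supp}\mu^n\}$$
exists.

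We say that $\mu$ *separates* if, for some $n$, the support of $\mu^n$ is a finite union of compact *blocks* of diameter less than $R$, at mutual distances greater than $R$. From then on, a block of mass $w$ contracts to its mean by the factor $1-w\Delta t$ per step. The masses and means of the blocks form the *outcome* of $\mu$.

**Lemma 4.1.** *Let $\mu_k\to\mu$ weakly, where $\mu$ has at most one atom, and fix $n$. Then $\mu_k^n\to\mu^n$ weakly. For all but finitely many $x$, we also have $X_{\mu_k}^n(x_k)\to X_\mu^n(x)$ whenever $x_k\to x$, and the atom is not an exception. If $\mu$ is non-atomic there are no exceptions, so $X_\mu^n$ is continuous and the convergence is uniform on $\mathcal I$.*

**Proof:** If $\mu(\{x-R,x+R\})=0$ and $x_k\to x$, then weak convergence gives $T_{\mu_k}(x_k)\to T_\mu(x)$. The condition fails only at the two points at distance $R$ from the atom, and these carry no mass. The extended continuous mapping theorem gives $\mu_k^1\to\mu^1$. Since $T_\mu$ is injective, the only possible atom of $\mu^1$ is the image of the atom of $\mu$. The result follows by induction. ∎

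### 4.2 Critical regularisation

We say that a sequence of populations with $N\to\infty$ *approximates* $\mu$ if their initial empirical measures converge weakly to $\mu$ and $\max_i\operatorname{dist}(x_i^0,\operatorname{supp}\mu)\to0$. Independent samples from $\mu$ have this property almost surely.

**Proposition 4.2.** *Let a sequence of populations approximate a non-atomic measure $\mu$.*

*(a) We have $\displaystyle\liminf_{N\to\infty}\frac{N\nu^-}{\Delta t}\ge\kappa_*(L(\mu))$.*

*(b) If $\mu$ separates, then $\displaystyle\lim_{N\to\infty}\frac{N\nu^-}{\Delta t}=\lim_{N\to\infty}\frac{N\nu^+}{\Delta t}=\kappa_*(L(\mu))$.*

**Proof:** Take any sequence of parameters $\nu_N>0$. We claim that, for each fixed $n$,
$$\max_i|x_i^n-X_\mu^n(x_i^0)|\to0.\tag{9}$$
Let $\mu_{N,n}$ be the empirical measure of the controlled system at step $n$. By (1), $|x_i^{n+1}-T_{\mu_{N,n}}(x_i^n)|\le2hR$. If (9) holds at step $n$, then $\mu_{N,n}\to\mu^n$ weakly. Lemma 4.1 gives $T_{\mu_{N,n}}\to T_{\mu^n}$ uniformly, so (9) holds at step $n+1$. In particular, at step $n$ all agents are within $o(1)$ of $\operatorname{supp}\mu^n$.

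Write $L=L(\mu)$, and suppose that $\nu_N/h\le\kappa_0<\kappa_*(L)$. Choose $r>\max\{L,R\}$ with $\kappa_0<\kappa_*(r)$, and then $n$ with $\operatorname{supp}\mu^n\subset(-r,r)$. For large $N$ we have $D^n<r$ and $\nu_N<\nu_*(r)$, so Proposition 3.2(b) gives consensus. As the sequence $\nu_N$ was arbitrary, (a) follows.

For (b), we may assume that $L>R$ and, by symmetry, that $L$ is the mean of the uppermost block. Suppose that $\nu_N/h\ge\kappa_0>\kappa_*(L)$. Choose $\eta>0$ so small that $L-\eta>R$, that $\kappa_0(L-\eta-R)^2\ge R(L+\eta)$, and that all other block means lie below $L-R-2\eta$. Fix $n$ such that each block is within $\eta/2$ of its mean. For large $N$, Lemma 3.3 applies at step $n$ with $r_1=L-\eta$ and $r_2=L+\eta$. Hence $\limsup\nu^+/h\le\kappa_*(L)$, and (a) completes the proof. ∎

**Remark 4.1.** Let $D=\max\{|x|:x\in\operatorname{supp}\mu\}>R$. The bound (3) satisfies $\limsup\tilde\nu/h\le\kappa_*(D)$. Both ends of the support of a non-atomic measure move strictly inward at the first step. Hence $L(\mu)<D$, and part (a) is always a strict improvement.

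## 5 Generic initial distributions

The mean $\bar\mu$ is conserved, so $L(\mu)\ge|\bar\mu|$. We now show that equality is typical in a topological sense. We use the metric
$$\mathsf d(\mu,\mu')=W_1(\mu,\mu')+|a-a'|+|b-b'|,$$
where $W_1$ is the Wasserstein distance and $[a,b]$, $[a',b']$ are the convex hulls of the supports. Let $\mathcal G$ be the set of non-atomic measures that separate with a single block.

**Proposition 5.1.** *For every $R>0$, the set $\mathcal G$ is open and dense, with respect to $\mathsf d$, in the non-atomic probability measures on $\mathcal I$. For populations approximating $\mu\in\mathcal G$,*
$$\lim_{N\to\infty}\frac{N\nu^-}{\Delta t}=\lim_{N\to\infty}\frac{N\nu^+}{\Delta t}=\begin{cases}\dfrac{R\,|\bar\mu-x_d|}{(|\bar\mu-x_d|-R)^2}&\text{if }|\bar\mu-x_d|>R,\\[2mm]\infty&\text{otherwise.}\end{cases}$$

The formula is a case of Proposition 4.2(b). Openness follows from Lemma 4.1, since $\mu\in\mathcal G$ means that $X_\mu^n(b)-X_\mu^n(a)<R$ for some $n$. The rest of this section proves density, by merging clusters through small changes to the initial distribution.

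### 5.1 Attainable configurations

Fix an open $\mathsf d$-ball $U$ of probability measures, centred at a non-atomic measure. A *configuration* is a finite list of clusters in $\mathcal I$, with positive masses summing to one and with all gaps greater than $R$. We call it *attainable* if it is a limit of outcomes, with the same number of clusters, of non-atomic separating measures in $U$. A configuration that is a limit of attainable ones with the same number of clusters is again attainable. It suffices to show that some one-cluster configuration is attainable.

**Lemma 5.2.** *Some configuration is attainable. Every attainable configuration is a limit of attainable ones with the same number of clusters and no gap equal to $2R$.*

**Proof:** Consider $m$ atoms of mass $1/m$ at positions $x\in\mathcal I^m$. Each step applies one of finitely many matrices $S=I-\frac{\Delta t}{m}\Lambda$, where $\Lambda$ is a graph Laplacian. These have eigenvalues in $(0,1]$ and so are invertible. For $x$ outside a countable union of hyperplanes, the means of two disjoint sets of atoms therefore never differ by exactly $R$ or $2R$. Take such an $x$ in the interior of $\mathcal I^m$.

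We have
$$\|x\|_2^2-\|Sx\|_2^2\ge x^T(I-S)x=\frac{\Delta t}{m}\sum_{i<j,\ |x_i-x_j|\le R}(x_i-x_j)^2.$$
Summing over the steps shows that, at some step, any two atoms are either within $R/3$ or more than $R$ apart. The atomic measure thus separates, and its outcome has no gap equal to $2R$.

Now spread each atom uniformly over a short interval centred on it. Up to the step of separation, no two atoms are exactly $R$ apart. If the intervals are short enough, they see each other exactly as the atoms do, so they remain centred on the atoms and do not grow. The resulting non-atomic measure separates with the same outcome.

Any non-atomic $\mu\in U$ is a $\mathsf d$-limit of such measures, with supports within $o(1)$ of $\operatorname{supp}\mu$. This proves the first claim. If $\mu$ itself separates, Lemma 4.1 shows that these approximations eventually have the same number of blocks, and that their outcomes converge to that of $\mu$. This proves the second. ∎

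### 5.2 Adding a small group of truth-tellers

In the next two lemmas the hypotheses are open conditions and the conclusions pass to limits. We may therefore start from the outcome of a non-atomic separating $\mu\in U$. Let its clusters be at $c_1<\dots<c_K$, and let $[a,b]$ be the convex hull of $\operatorname{supp}\mu$. Given a small $\eta>0$, fix a step $n_0$ at which every block is within $\eta/4$ of its mean.

Consider $(1-w)\mu+w\sigma$, where the probability measure $\sigma$ on $[a,b]$ describes *new* agents. As $w\to0$, this measure tends to $\mu$ uniformly in $\sigma$. For all small $w$, Lemma 4.1 gives the following facts.

1. For every $\sigma$, the measure lies in $U$. At step $n_0$, every agent that started in $\operatorname{supp}\mu$ is within $\eta/2$ of the corresponding $c_k$.
2. If $\sigma=\delta_p$, then the position $p^n$ of the atom and the means of the old blocks are continuous in $p$ at every step. In particular, $p^{n_0}$ takes every value in $[c_1+\eta,c_K-\eta]$.
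3. We may spread the atom over a sufficiently short interval, making the measure non-atomic. Over any fixed number of steps, the new agents then stay arbitrarily close to $p^n$, and the means of the old blocks change arbitrarily little.

To *merge* two neighbouring clusters is to replace them by one cluster with their total mass and their weighted mean. To *contract* their gap to $d'$ is to move them together until they are $d'$ apart, keeping their weighted mean fixed.

**Lemma 5.3.** *Let $A$ and $B$ be neighbouring clusters, at distance $d$, of an attainable configuration.*

*(a) If $d>2R$, there are attainable configurations with one extra cluster, arbitrarily light and arbitrarily near the midpoint of $A$ and $B$, whose other clusters are arbitrarily close to the given ones.*

*(b) If $A$ and $B$ are both at distance less than $R$ from their weighted mean, then merging them gives an attainable configuration.*

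**Proof:** For (a), place the new agents within $\eta$ of the midpoint at step $n_0$. For small $\eta$ they form a block of their own.

For (b), place them within $\eta$ of the weighted mean. Together with $A$ and $B$ they form an isolated set, with mean $g$, say. The new agents are within $2\eta$ of $g$ and, for small $\eta$, the whole set is within $R-2\eta$ of $g$. The new agents thus see the whole set and move toward $g$, so both properties persist. Every update in the set gives weight $w\Delta t$ to the mean of the new agents. Its diameter therefore contracts by the factor $1-w\Delta t$ per step, and it becomes a single block. Letting $\eta,w\to0$ gives the claim. ∎

### 5.3 Nearby clusters

A new agent that sees both clusters is usually drawn into the heavier one. We avoid this by holding it where it sees only part of that cluster, which is possible because our blocks are non-atomic. Its starting point is found by a shooting argument in the manner of Ważewski [11].

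**Lemma 5.4.** *In an attainable configuration, contracting a gap $d<2R$ to any $d'\in(R,d)$ gives an attainable configuration.*

**Proof:** By reflection, assume that the lower cluster $A$ and the upper cluster $B$ have masses $w_A\le w_B$. Let $g$ be their weighted mean and $\lambda=1+w_A/w_B\le2$. Take $\sigma=\delta_p$, with $\eta$ small compared with $d'-R$ and $2R-d$, and then $w$ small compared with $\eta$.

Let $\alpha^n$ and $\beta^n$ be the means of the old agents of $A$ and $B$. Define
$$\xi^n=p^n-\beta^n+R,\qquad d_n=R+(1-\lambda w\Delta t)^{n-n_0}(d-R).$$
Let $n_1$ be the first step after $n_0$ with $d_n\le d'$, so that $d_{n_1}=d'+O(w)$.

We claim that if $n_0\le n\le n_1$ and $|\xi^l|\le2\eta$ for $n_0\le l\le n$, then at step $n$
$$\operatorname{diam}A\le\eta,\qquad\operatorname{diam}B\le\eta,\qquad|\beta^n-\alpha^n-d_n|\le6\eta.\tag{10}$$
Together with $|\xi^n|\le2\eta$, these bounds imply that $A$ and $B$ do not see each other, and that the atom lies above $A$ and sees all of it.

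We prove the claim by induction from $n_0$, where it holds by fact 1. The two blocks and the atom form an isolated set. In one step, the diameter of $A$ is multiplied by $1-(1-w)w_A\Delta t$ and then increased by at most $2wR\Delta t$, wherever the new agents are. The same holds for $B$ with $w_B$ in place of $w_A$. For small $w$, both diameters therefore stay at most $\eta$.

Next, $(1-w)(w_A\alpha^n+w_B\beta^n)+wp^n$ is conserved, so for small $w$ the weighted mean of $\alpha^n$ and $\beta^n$ stays within $\eta$ of $g$. With $v^n=\lambda(g-\alpha^n)-R$, this gives
$$|\beta^n-\alpha^n-R-v^n|\le2\eta,\qquad|p^n-\alpha^n-v^n|\le4\eta.$$
Since $\alpha^{n+1}-\alpha^n=w\Delta t\,(p^n-\alpha^n)$, we obtain
$$|v^{n+1}-(1-\lambda w\Delta t)v^n|\le4\eta\lambda w\Delta t.$$
As $|v^{n_0}-(d-R)|\le\eta$, it follows that $|v^n-(d_n-R)|\le4\eta$. This proves (10).

We now show that both ends of $[-2\eta,2\eta]$ repel $\xi^n$ while (10) holds. If $\xi^n=-2\eta$, the atom sees none of $B$. It moves down while $\beta$ stays fixed, so $\xi^{n+1}<-2\eta$. If $\xi^n=2\eta$, the atom sees all of $B$. Then $\beta^{n+1}\le\beta^n$ and
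$$p^{n+1}-p^n=(1-w)\Delta t\,\big[w_B(R-2\eta)-w_A(p^n-\alpha^n)\big]\ge(1-w)\Delta t\,w_A(2R-d-10\eta)>0,$$
so $\xi^{n+1}>2\eta$.

At $p=a$ we have $\xi^{n_0}<-2\eta$, and at $p=b$ we have $\xi^{n_0}>2\eta$. Continuity and induction now give nested compact intervals $J_{n_0}\supset\dots\supset J_{n_1}$ of starting points $p$, such that $\xi^n$ maps $J_n$ onto $[-2\eta,2\eta]$. Choose $p\in J_{n_1}$ with $\xi^{n_1}=-2\eta$. At step $n_1$, the atom and $A$ form a set of diameter less than $R$, at distance at least $R+\eta$ from $B$.

Finally, spread the atom using fact 3. The diameter estimates did not depend on the positions of the new agents, so they remain valid, and the non-atomic measure separates at step $n_1$. Its outcome is within $O(\eta+w)$ of the contracted configuration. Letting $\eta,w\to0$ gives the claim. ∎

### 5.4 Distant clusters

Across a wider gap, we insert a light cluster and move it back and forth.

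**Lemma 5.5.** *In an attainable configuration, contracting any gap $d$ to any $d'\in(R,d)$ gives an attainable configuration. So does merging any two neighbouring clusters.*

**Proof:** Whenever a gap can be contracted to every $d'\in(R,d)$, its clusters can be merged. Indeed, Lemma 5.3(b) applies once $d'$ is close enough to $R$.

We prove by induction on $j\ge2$ that every gap $d<jR$ can be contracted. The case $j=2$ is Lemma 5.4. Assume the statement for $j$. Let $A$ and $B$ be at distance $d\in(2R,(j+1)R)$, and suppose first that $d'\ne2R$.

By Lemma 5.3(a), insert a cluster $C$ of small mass $w$ near the midpoint. Let $t>R$ be smaller than both new gaps, and contract the gaps $AC$ and $CB$ to $t$ alternately. Both gaps remain at least $t$ and their sum decreases. Each therefore stays below $jR$, so every contraction is allowed.

A contraction passes to the other gap a fraction $w_A/(w_A+w)$ or $w_B/(w_B+w)$ of the length it removes. Both fractions are less than one, so both gaps converge to $t$. The gaps outside $A$ and $B$ only grow, and the limiting configuration is attainable. Now merge $C$ with $A$. This leaves two clusters at distance
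$$t\Big(2-\frac{w}{w_A+w}\Big),$$
and none of these operations has changed the weighted mean of $A$, $B$ and $C$.

If $d'>2R$, take $t=d'/2$. If $d'<2R$, take $t$ so close to $R$ that this distance is less than $2R$. For small $w$ it still exceeds $d'$, and Lemma 5.4 contracts it to $d'$. In both cases, letting $w$ and the error of the insertion tend to zero gives the required configuration.

The case $d'=2R$ follows by taking limits. The case $d=2R$ follows from Lemma 5.2 by taking limits as well. ∎

**Proof of Proposition 5.1:** By Lemma 5.2 some configuration is attainable, and by Lemma 5.5 we can merge its clusters until one remains. Hence $U$ meets $\mathcal G$. Since $U$ was arbitrary, $\mathcal G$ is dense. ∎

**Remark 5.1.** The argument of Lemma 5.3(b), applied to the agents near the mean, shows that the uniform distribution on any interval shorter than $2R$ lies in $\mathcal G$. For the interval $[R/2,2R]$, the limiting critical value of $N\nu/\Delta t$ is $20$, whereas (3) gives at most $2$. The ratio becomes unbounded as the interval is shifted so that its mean decreases to $R$.

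## 6 Conclusion

We have replaced the consensus guarantee of [6] by one that is optimal given the largest initial distance from the goal. A finite population need not have a critical regularisation. For large populations drawn from a non-atomic distribution, the guarantee improves further, and it is asymptotically exact when the distribution separates. On an open and dense set of non-atomic distributions, the liar only has to reach the mean opinion.

Our notion of genericity is topological. It gives smooth densities in $\mathcal G$ arbitrarily near any distribution, but it does not decide whether a given density lies in $\mathcal G$, and we have no estimate of how large $N$ must be. For a distribution that does not separate, we have proved only the lower bound of Proposition 4.2(a). Whether this bound is attained by independent samples from such a distribution is left open. Finally, our limit keeps the liar's weight at $1/N$, and it would be interesting to find the corresponding thresholds for the Boltzmann-type model of [6], where this weight is fixed and noise is present.

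## References

[1] R. Hegselmann and U. Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. *Journal of Artificial Societies and Social Simulation*, 5(3), 2002.

[2] G. Albi, M. Herty and L. Pareschi. Kinetic description of optimal control problems and applications to opinion consensus. *Communications in Mathematical Sciences*, 13(6), 2015.

[3] S. Kurz. Optimal control of the convergence time in the Hegselmann-Krause dynamics. arXiv:1411.4814, 2014.

[4] A. Nugent, S. N. Gomes and M.-T. Wolfram. Steering opinion dynamics through control of social networks. *Chaos*, 34(7), 2024.

[5] L. Estrada, S. Glendinning and A. Nugent. Speaking of opinions: comparing approaches to modelling opinion manipulation. arXiv:2601.07619, 2026.

[6] S. Glendinning, S. N. Gomes and M.-T. Wolfram. What is the optimal way to lie? From microscopic to kinetic descriptions of consensus control. arXiv:2512.11617, 2025.

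[7] V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis. Continuous-time average-preserving opinion dynamics with opinion-dependent communications. *SIAM Journal on Control and Optimization*, 48(8), 2010. arXiv:0907.4662.

[8] C. Canuto, F. Fagnani and P. Tilli. An Eulerian approach to the analysis of Krause's consensus models. *SIAM Journal on Control and Optimization*, 50(1), 2012.

[9] E. Wedin and P. Hegarty. The Hegselmann-Krause dynamics for continuous agents and a regular opinion function do not always lead to consensus. arXiv:1402.7184, 2014.

[10] R. Hegselmann and U. Krause. Opinion dynamics under the influence of radical groups, charismatic leaders, and other constant signals: a simple unifying model. *Networks and Heterogeneous Media*, 10(3), 2015.

[11] T. Ważewski. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique*, 20, 1947.
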